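# Learning to Hire Teams at the Instance-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A recruiter must choose $M$ of $N$ applicants so that each of $M$ tasks has an $\epsilon$-optimal worker on the team. Tests are noisy, and each test also reveals neighboring worker–task pairs in a known graph. Singla, Horvitz, Kohli and Krause (2015) bounded the required budget either through the graph or through the performance gaps. We give an $(\epsilon,\delta)$-PAC algorithm with expected budget
$$O\Big(T^*\big(L+M^2+\sqrt{ML\ln N}\big)\Big),\qquad L=\ln\frac{N\ln(e+T^*)}{\delta},$$
where $T^*$ is the cost of the cheapest certificate for any $\epsilon$-optimal team. This cost reflects the graph and the gaps jointly. It is at most four times either earlier complexity measure and can be arbitrarily smaller than both. We prove matching lower bounds for all three terms. Up to an iterated logarithm, instance-optimal hiring on all graphs is therefore possible exactly when $\ln(1/\delta)=\Omega(M^2+M\ln N)$.

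## 1 Introduction

A recruiter on a contract-work platform learns about applicants by testing them, and every test has a price. The budget can be reduced in three ways. Weak applicants need few tests. One test may inform the recruiter about related tasks and related workers. Finally, two close competitors need not be compared if the team has room for both.

**Known budgets.** Singla et al. (2015) formalized this problem and gave two $(\epsilon,\delta)$-PAC algorithms. The first uses $\tilde\gamma\lceil 2\epsilon^{-2}\ln(MN/\delta)\rceil$ tests, where $\tilde\gamma$ is the size of a dominating set of the side-observation graph. The second uses $O(H\ln(H/\delta))$ tests in expectation. Here $H$ sums $\max\{\text{gap},\epsilon/2\}^{-2}$ over worker–task pairs, and the gap of a best worker is its lead over the runner-up. The first bound ignores the gaps, the second ignores the graph, and neither benefits from spare room on the team. Those authors suggested that an adaptive algorithm would need to revise its dominating set as it learns.

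**Certifying a team and finding it.** A recruiter who already knew the means would still need tests to justify a decision. We write $T^*$ for the cost of the cheapest such justification, per unit of $\ln(1/\delta)$. A recruiter who does not know the means must also discover which team is cheapest to justify. We determine the price of that discovery.

**Contributions.** With $\ell=\ln(1/\delta)$, the results are the following.

- An algorithm that solves only convex programs has budget $O\big((T^*+M^2/\epsilon^2)(L+\ln(2M)\ln N)\big)$ (Theorem 1).
- Our main algorithm has budget $O\big(T^*(L+M^2+\sqrt{ML\ln N})\big)$ on every instance and every pair of graphs (Theorem 2).
- If $\epsilon<1/8$ and $\ell\ge 8M\ln N$, every PAC algorithm needs $\Omega(T^*\ell)$ tests on every Bernoulli instance with means in $[1/4,3/4]$ (Theorem 3).
- For all $N>M$ and $\delta\le N^{-64}$, the factor multiplying $T^*$ in Theorem 2 is optimal up to a universal constant (Theorem 4).

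## 2 Related Work

**Best action selection.** The algorithms of Singla et al. build on Even-Dar, Mannor and Mansour (2006) and Kalyanakrishnan et al. (2012). Gabillon et al. (2011) study several bandits at once, but require a winner to be named for each, which can cost much more than hiring a team. Xue et al. (2026) study the selection of a few arms that jointly serve many objectives. For one bandit without side observations, Aronow, Kallus and Lopatto (2026) resolved the gap-entropy conjecture. That result is finer than ours in its setting.

**Side observations.** Mannor and Shamir (2011) introduced the model, and Buccapatnam, Eryilmaz and Shroff (2014) used fractional domination to control regret. For one task, Chen, He and Zhang (2024) found the minimax PAC budget on disjoint cliques, and Russo, Song and Pacchiano (2025) gave an algorithm for general graphs that is optimal as $\delta\to0$. For one task, our bound is $O(T^*L)$ on every graph and for every $\delta$.

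**Multiple correct answers.** Degenne and Koolen (2019) determined the optimal budget as $\delta\to0$ for problems with several correct answers. Our $T^*$ is a quadratic version of their characteristic time, with the graph observation rates of Russo et al. Poiani, Bernasconi and Celli (2025) gave finite-confidence bounds for their algorithm. These have the sharp leading constant, but their lower-order terms are polynomial in the number of arms, here $MN$. We give up the sharp constant and obtain an overhead that is logarithmic in $N$ and of optimal order.

**Techniques.** We use proportionally fair allocation, following its use for jobs of unknown size by Im, Kulkarni and Munagala (2018). We combine it with capped multiplicative weights (Warmuth and Kuzmin 2008) to obtain a noise-tolerant form of successive halving (Karnin, Koren and Somekh 2013). Separating search from verification follows Karnin (2016). Pooling evidence from several arms appears in Kaufmann, Koolen and Garivier (2018). One of our lower bounds uses a mixture over a clique, as do Chen et al.

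## 3 Problem Statement

**Tasks and workers.** There are $M$ tasks and $N>M$ workers; the case $N=M$ needs no tests. An *action* is a pair $a=(i,j)\in\mathcal A=[N]\times[M]$, in the row of worker $i$ and the column of task $j$. Its observations are i.i.d. in $[0,1]$ with unknown mean $\mu_a$, independently across actions. Put $\mu_j^*=\max_i\mu_{ij}$ and $\Delta_{ij}=\mu_j^*-\mu_{ij}$.

**Side-observation model.** Known graphs $G_w$ and $G_o$ connect the workers and the tasks. A test of an action costs one unit and yields a fresh observation of every action in its closed neighborhood in $G_w\Box G_o$. In particular, a test observes its own action and nothing outside its own row and column.

An *allocation* is a vector $x\in\mathbb R_{\ge0}^{\mathcal A}$ of test counts. Its cost is $|x|=\sum_bx_b$. It observes $a$ with multiplicity $n_a(x)=\sum_{b\text{ observes }a}x_b$.

**The objective.** A team is a set $S$ of $M$ workers; smaller teams are padded arbitrarily. It is $\epsilon$-optimal if $\min_{i\in S}\Delta_{ij}\le\epsilon$ for all $j$. Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it stops and outputs an $\epsilon$-optimal team with probability at least $1-\delta$. Its number of tests is $\tau$. Let $\mathrm{OPT}(\mu)$ be the infimum of $\mathbb E_\mu\tau$ over all such algorithms.

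**Certificates.** Given a team $S$ and thresholds $\theta\in\mathbb R^M$, define the *margins*
$$m_{ij}=\theta_j-\mu_{ij}\quad(i\notin S),\qquad m_{ij}=\mu_{ij}+\epsilon-\theta_j\quad(i\in S).$$
Actions with $i\notin S$ are *rejected*. The *blocks* are the singletons formed by rejected actions and the $M$ sets $S\times\{j\}$. There are at most $MN$ blocks. If each contains an action with positive margin, then $S$ is $\epsilon$-optimal.

For a block $E$ and a vector $f$, put
$$\|f\|_{x,E}=\Big(\sum_{a\in E}n_a(x)(f_a)_+^2\Big)^{1/2}.$$
This is monotone and subadditive in $f$. A *certificate* is a triple $(S,\theta,x)$ with $\|m\|_{x,E}\ge1$ for every block, and $T^*$ is the minimum cost $|x|$ of a certificate.

We fix an optimal certificate $(S^*,\theta^*,x^*)$, with margins $m^*$. Any certificate has $0<\theta_j<\mu_j^*+\epsilon$. Hence its margins are at most $2$, we have $T^*\ge1/4$, and
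$$n_a(x^*)^{-1/2}\le\Delta_a+\epsilon\qquad\text{for every action rejected by }S^*.\tag{1}$$

For comparison with the earlier bounds, hire a best worker for each task and set $\theta_j=\mu_j^*+(\epsilon-\lambda_j)/2$, where $\lambda_j$ is that worker's lead. Its margin is $(\lambda_j+\epsilon)/2$, and every rejected action has margin at least $(\Delta_a+\epsilon)/2$. Testing these actions directly, or testing a dominating set, gives
$$T^*\le4\min\{H,\ \tilde\gamma/\epsilon^2\}.\tag{2}$$

## 4 Algorithms for Certified Hiring

### 4.1 Overview of the approach

Both algorithms double a guess $B$ for $T^*$. For each guess, a screening step learns an allocation of cost $O(B)$ that adequately observes all but $O(M^2)$ actions. The first algorithm tests the exceptional actions directly. The second searches among them for a cheap certificate and then verifies it on fresh data.

Stage $k=1,2,\dots$ uses $\delta_k=\delta/(100k^2)$ and $L_k=\ln(MN/\delta_k)$. To *give up* means to move to the next stage.

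### 4.2 Learning where to test

**Executing an allocation.** $\mathrm{Run}(x)$ performs $\lceil|x|\rceil$ tests drawn independently from $x/|x|$. Let $Y_a$ be the number of observations of $a$ in this run, and $\hat\mu_a$ their average, or $0$ if there are none. The count $Y_a$ is binomial with mean at least $n_a(x)$. For $r\le1$, Hoeffding's inequality gives
$$\Pr(|\hat\mu_a-\mu_a|>r)\le2\,\mathbb Ee^{-2r^2Y_a}\le2e^{-n_a(x)(1-e^{-2r^2})}\le2e^{-n_a(x)r^2/2}.\tag{3}$$
The last bound is trivial for $r>1$. Define $\mathrm{Measure}(x,\beta)=\mathrm{Run}(2\ln(2MN/\beta)\,x)$. With probability at least $1-\beta$, it gives $|\hat\mu_a-\mu_a|\le n_a(x)^{-1/2}$ for all $a$.

**Procedure Cover.** The input consists of disjoint groups of actions of equal size, offsets $v_a$, and integers $h,B\ge1$. If the groups have at most $100h$ actions each, return $z=0$ and the list $F_D=D$ for each group $D$. Otherwise perform $R=\lceil10^3\ln N\rceil$ rounds. Round $t$ is as follows.

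1. For each group, choose a probability vector $w^t$ with entries at most $1/(100h)$ that minimizes $\sum_aw_a\ln w_a+\frac1{20}\sum_aw_aP_a$. Here $P_a$ counts the earlier rounds in which $a$ passed.
2. Choose $x^t$ to maximize $\sum_aw_a^t\ln n_a(x)$ subject to $|x|\le10^6B$. The sum ranges over all groups.
3. Call $\mathrm{Run}(x^t)$ and put $U_a=\hat\mu_a-v_a+6n_a(x^t)^{-1/2}$.
4. In each group, take the least $q$ such that the actions with $U_a\le q$ have weight at least $0.9$. These actions *pass*.

Return $z=\frac2R\sum_tx^t$ and, for each group $D$, the list $F_D$ of its actions that passed fewer than $0.8R$ times.

**Procedure Screen$(B,\xi)$.** Put $\eta=\epsilon+\xi$. Initially all tasks are open. Repeat the following while some task is open.

1. Call Cover with the open columns as groups, zero offsets and $h=M$, obtaining $z$ and lists $F_j$.
2. Call $\mathrm{Measure}(16z,10^{-3}/N)$ and put $u_a=\hat\mu_a+n_a(z)^{-1/2}/4$. In each open column $j$, let $b_j$ maximize $u_a$ outside $F_j$, if any action lies outside $F_j$.
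3. Test each action of $F_j\cup\{b_j\}$ directly $\lceil10\xi^{-2}\ln(2M)\rceil$ times. Let $v_j$ be the largest of these averages.
4. Close $j$ if $b_j$ does not exist or $u_{b_j}\le v_j+2\eta$. Give up if fewer than half of the open tasks close.

Finally, call Cover with the single group $\mathcal A$, offsets $v_{ij}=v_j$ and $h=M^2$. Return its allocation $z$ and its list $F$.

### 4.3 Algorithm ScreenSelect

In stage $k$, put $B=2^k\lceil M^2/\epsilon^2\rceil$.

1. Obtain $(z,F)$ from Screen$(B,\epsilon)$ and put $x=z+\epsilon^{-2}\mathbf 1_F$.
2. Call $\mathrm{Measure}(10^4x,\delta_k)$ and form the intervals $\hat\mu_a\pm n_a(x)^{-1/2}/100$.
3. Stop if, in every column, the largest upper endpoint exceeds the largest lower endpoint by at most $\epsilon$. In that case, hire the worker with the largest lower endpoint in each column.

### 4.4 Algorithm CertifySelect

Let $C$ be a sufficiently large even integer, fixed universally. In stage $k$, put $B=2^k$ and
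$$\kappa=\min\big\{M,\sqrt{ML_k/\ln N}\big\}\in[\sqrt M,M].$$

1. **Screen.** Obtain $(z,F)$ from Screen$(B,\sqrt{\ln(2M)/B})$.
2. **Estimate outside $F$.** Call $\mathrm{Measure}(10^5\kappa z,0.01)$. For $a\notin F$, fix $\tilde\mu_a=\hat\mu_a$ and $r_a=(10^5\kappa n_a(z))^{-1/2}$.
3. **Initialize inside $F$.** Repeatedly choose a test that observes the largest number $s$ of unmarked actions of $F$. Mark them with $s_a=s$, and perform the test $sCB$ times. Stop when all of $F$ is marked. For $a\in F$, put $r_a=1/(40\sqrt B)$, and let $\tilde\mu_a$ be the running average of its observations from this step onward.
4. **Search.** Write $\tilde m$ for margins computed from the current $\tilde\mu$. A *proposal* is a tuple $(S,\theta,x,y)$ with $|x|\le5B$ and $|y|\le4BM/\kappa$ such that every block satisfies
$$\|\tilde m-r\|_{x,E}\ge\tfrac1{16}\quad\text{or}\quad\|\tilde m-\sqrt\kappa\,r\|_{y,E}\ge\tfrac1{16}.$$
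In each of $M^2$ rounds, take any proposal and call $\mathrm{Run}(x)$. Give up if there is no proposal. Afterwards, select the proposal of a uniformly random round.
5. **Verify.** With $\Lambda=C(L_k+M\ln(2M))$, call $\mathrm{Run}(1024\Lambda(x+y))$ for the selected proposal. Compute margins $\hat m$ from this run alone. Output $S$ if every block satisfies $\sum_{a\in E}Y_a(\hat m_a)_+^2>M+L_k$.

The allocation $y$ may cost more than $O(B)$, so it is executed only once, during verification.

## 5 Performance Analysis

All implied constants are universal. We use one observation about doubling. Suppose stage $k$ costs $O(c_k)$, where $2c_k\le c_{k+1}\le4c_k$. Suppose also that each stage $k\ge k^*$ stops with conditional probability at least $0.9$. Summing two geometric series bounds the expected budget by $O(c_{k^*})$. For both algorithms, $k^*$ is the first stage with $B\ge T^*$, and so $L_{k^*}=O(L)$.

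### 5.1 Performance Bounds for ScreenSelect

**Lemma 1.** *Cover uses $O(B\ln N)$ tests, and returns $|z|=O(B)$ and $|F_D|\le100h$. Suppose $|x^*|\le B$, and each group $D$ has a number $\vartheta_D$ such that*
$$\mu_a-v_a+n_a(x^*)^{-1/2}\le\vartheta_D\tag{4}$$
*for all but at most $h$ of its actions. Then, with probability at least $1-10^{-3}/N$, at least half of the groups satisfy (4), with $z$ in place of $x^*$, for all $a\in D\setminus F_D$.*

*Proof.* Only the case of groups larger than $100h$ needs proof, and the bounds on the tests and on $|z|$ are immediate.

Step 1 is follow-the-regularized-leader with the pass indicators as losses. For losses in $[0,1]^d$ and any closed convex subset of the simplex, this rule with entropy regularizer and rate $\lambda$ has regret at most $(\ln d)/\lambda+\lambda R$ (Shalev-Shwartz 2012, Theorem 2.11). Here $d\le N^2$ and $\lambda=1/20$, so the regret is at most $0.1R$. The rule's own loss is at least $0.9R$. Thus every feasible weight vector has loss at least $0.8R$. If $|F_D|\ge100h$, the uniform distribution on $F_D$ would contradict this.

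Let $p$ be the number of groups. First-order optimality of $x^t$, in the direction of the feasible point $10^6x^*$, gives
$$\sum_aw_a^t\,\frac{n_a(x^*)}{n_a(x^t)}\le10^{-6}p.$$
Call a group *served* in round $t$ if it contributes at most $2\cdot10^{-5}$ to this sum. At most $p/20$ groups are unserved in each round. Hence at least half of the groups are served in at least $0.9R$ rounds. In a served group, the actions with $n_a(x^t)<121n_a(x^*)$ have weight less than $0.01$.

Put $\sigma_a=n_a(x^t)^{-1/2}$, and call $a$ *accurate* if $|\hat\mu_a-\mu_a|\le5\sigma_a$. An accurate action satisfies
$$\mu_a-v_a+\sigma_a\le U_a\le\mu_a-v_a+11\sigma_a.$$
By (3), an action is inaccurate with conditional probability below $10^{-5}$. By Markov's inequality, a group has inaccurate weight above $0.08$ with conditional probability below $10^{-3}$. By the Azuma–Hoeffding inequality, each of these events occurs in at most $0.1R$ rounds, simultaneously for all actions and groups, except with probability $2N^2e^{-2(0.09)^2R}\le10^{-3}/N$.

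The actions violating (4) have weight at most $0.01$. So if a group is served and its inaccurate weight is at most $0.08$, then weight at least $0.9$ has $U_a\le\vartheta_D$. Every passing action then has $U_a\le\vartheta_D$.

Take a group served in at least $0.9R$ rounds, and $a\in D\setminus F_D$. In at least $(0.8-0.3)R$ rounds, $a$ passes, $a$ is accurate, and the preceding conclusion holds. In each such round $\mu_a-v_a+\sigma_a\le\vartheta_D$. Summing $n_a(x^t)$ over these rounds gives $n_a(z)\ge(\vartheta_D-\mu_a+v_a)^{-2}$, as required. ∎

**Lemma 2.** *Screen uses $O(B\ln(2M)\ln N+M^2\lceil\xi^{-2}\ln(2M)\rceil)$ tests, and any output has $|z|=O(B)$ and $|F|\le100M^2$. If $B\ge T^*$, then with probability at least $0.99$ it does not give up and*
$$n_a(z)^{-1/2}\le\Delta_a+5\eta\qquad\text{for all }a\notin F.$$

*Proof.* The number of open tasks at least halves in each iteration. Hence there are at most $\log_2M+2\le N$ calls to Cover and at most $202M^2$ direct averages. This gives the cost bound.

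Except with probability $0.01$, every call to Measure succeeds, every call to Cover whose hypothesis holds succeeds, and every direct average is within $\xi$ of its mean. Assume these events. Then $v_j\le\mu_j^*+\xi$ and $\mu_a\le u_a\le\mu_a+n_a(z)^{-1/2}/2$.

Suppose $j$ closes. If a best action lies in $F_j$, then $\mu_j^*\le v_j+\xi$. Otherwise $\mu_j^*\le u_{b_j}\le v_j+2\eta$. In both cases $|v_j-\mu_j^*|\le2\eta$.

By (1), Lemma 1 applies inside the loop with $\vartheta_j=\mu_j^*+\epsilon$. Consider a column for which its conclusion holds and $b_j$ exists. Then
$$u_{b_j}\le\mu_j^*+(\epsilon-\Delta_{b_j})/2.$$
Either a best action lies in $F_j$, or $u_{b_j}\ge\mu_j^*$ and therefore $\Delta_{b_j}\le\epsilon$. Either way $v_j\ge\mu_j^*-\eta$, so the column closes. Thus Screen does not give up.

In the final call, (1) gives (4) with $\vartheta=3\eta$ outside the $M^2$ actions of $S^*\times[M]$. Lemma 1 yields $n_a(z)^{-1/2}\le3\eta+v_j-\mu_a\le\Delta_a+5\eta$ for $a\notin F$. ∎

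**Theorem 1.** *ScreenSelect is $(\epsilon,\delta)$-PAC, with*
$$\mathbb E\tau=O\big((T^*+M^2/\epsilon^2)(L+\ln(2M)\ln N)\big).$$

*Proof.* In stage $k$, all intervals contain their means with probability at least $1-\delta_k$, and then any output is $\epsilon$-optimal. If also $B\ge T^*$ and Screen succeeds, every radius is at most $(\Delta_a+10\epsilon)/100$. All upper endpoints in column $j$ are then at most $\mu_j^*+\epsilon/5$, and a best action has lower endpoint at least $\mu_j^*-\epsilon/5$. So the stage stops. It costs $O(B(L_k+\ln(2M)\ln N))$, and the doubling observation finishes the proof. ∎

The additive term $M^2/\epsilon^2$ can greatly exceed $T^*$. The second algorithm removes it.

### 5.2 Performance Bounds for CertifySelect

An optimal certificate may have margins much smaller than $\epsilon$, which makes it hard to find. We first show that exchanging a few workers produces a certificate that tolerates estimation errors. Define
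$$\rho_a=\frac1{20}\Big(\frac{\Delta_a+\epsilon}{\sqrt\kappa}+\frac1{\sqrt B}\Big).$$

**Lemma 3.** *Let $B\ge T^*$ and $1\le\kappa\le M$. There are $S,\theta,x_0,y_0$ with $|x_0|\le5B$ and $|y_0|\le4BM/\kappa$ such that every block satisfies*
$$\|m-\rho\|_{x_0,E}\ge\tfrac18\quad\text{or}\quad\|m-\sqrt\kappa\,\rho\|_{y_0,E}\ge\tfrac18.\tag{5}$$

*Proof.* Put
$$\nu_j=\max_{i\notin S^*}\mu_{ij},\qquad g_j=\theta_j^*-\nu_j\ge B^{-1/2},\qquad d_j=\mu_j^*+\epsilon-\nu_j\ge\epsilon.$$
Call task $j$ *tight* if $d_j>\sqrt\kappa\,g_j$.

*Adding workers.* For each tight task with no best worker in $S^*$, pick one best worker. Let $I$ be the set of picked workers and $q=|I|$. Such a task has $d_j=\epsilon$, so the picked action has $n_a(x^*)\ge g_j^{-2}>\kappa/\epsilon^2$. Taking one picked action for each worker in $I$ gives $q$ actions in distinct rows and columns. A test observes at most two of them. Hence
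$$q\kappa/\epsilon^2\le2B,\qquad\text{and}\qquad q\ge1\ \Rightarrow\ \epsilon\ge\sqrt{\kappa/B}.\tag{6}$$

Call $j$ *wide* if $d_j\ge\sqrt{\kappa/B}$ and some $i_j\in S^*\cup I$ has $\Delta_{i_jj}\le\epsilon/2$. Otherwise call it *narrow*. Tight tasks are wide, so narrow tasks satisfy $d_j\le\sqrt\kappa\,g_j$. If $q\ge1$ and $j$ is narrow, (6) shows that all workers of $S^*\cup I$ have gap above $\epsilon/2$ on $j$. In that case $\nu_j=\mu_j^*$ and $d_j=\epsilon$.

*Removing workers.* Give each task a probability distribution on workers, called its *pool*. For a wide task it is the point mass at $i_j$. For a narrow task it is the distribution on $S^*$ proportional to $n_{ij}(x^*)(m_{ij}^*)_+^2$.

Remove workers from $S^*\cup I$ one at a time until $M$ remain. Suppose that $s$ pools currently have only one surviving member. At least $M+1-s$ surviving workers are not the sole survivor of any pool, and together they carry mass at most $M-s$. Remove one of them that carries mass less than $1$.

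Let $S$ be the resulting team. Every pool has a survivor in $S$. The removed mass is at most $q$, so at most $2q$ pools lose more than half of their mass.

*The allocations.* Form $x_0$ from $x^*$ by adding, for each pool that loses more than half, $\kappa/\epsilon^2$ tests of one survivor on that task. Form $y_0$ from $x^*$ by adding $\epsilon^{-2}$ tests of each action in $(S^*\setminus S)\times[M]$, and $B/\kappa$ tests of $(i_j,j)$ for each wide $j$. The cost bounds follow from (6). By (1), every action rejected by $S$ has $n_a(y_0)\ge(\Delta_a+\epsilon)^{-2}$.

The second inequality of (5) holds if the block contains an action $a$ for which some number $d\ge\sqrt{\kappa/B}$ satisfies
$$n_a(y_0)\ge d^{-2},\qquad m_a\ge d/4,\qquad\Delta_a+\epsilon\le3d/2.\tag{7}$$
Indeed, these conditions give $\sqrt\kappa\rho_a\le d/8$.

*Wide tasks.* Put $\nu'_j=\max_{i\notin S}\mu_{ij}$ and $d'_j=\mu_j^*+\epsilon-\nu'_j\ge\epsilon$. We have $d'_j\ge\sqrt{\kappa/B}$, by (6) if $q\ge1$, and because $d'_j=d_j$ if $q=0$. Set $\theta_j=\nu'_j+d'_j/4$.

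A rejected action has $m_a=d'_j/4+\nu'_j-\mu_a$ and $\Delta_a+\epsilon=d'_j+\nu'_j-\mu_a$. It satisfies (7) with $d=\Delta_a+\epsilon$. The action $(i_j,j)$ has margin at least $3d'_j/4-\epsilon/2$ and satisfies (7) with $d=d'_j$.

*Narrow tasks.* Set $\theta_j=\theta_j^*-g_j/2$. There are three kinds of block.

- Let $a=(i,j)$ with $i\in S^*\setminus S$. Then $q\ge1$, so $\theta_j>\mu_j^*$ and $m_a>\Delta_a\ge(\Delta_a+\epsilon)/3$. Thus (7) holds with $d=\Delta_a+\epsilon$.
- Let $a=(i,j)$ with $i\notin S^*\cup S$. Then $m_a^*\ge g_j$ and $m_a\ge m_a^*/2$. Also $\Delta_a+\epsilon=d_j+\nu_j-\mu_a\le\sqrt\kappa\,m_a^*$. Hence $\rho_a\le m_a^*/10$, and the first inequality of (5) holds.
- Consider $S\times\{j\}$. A pool member has $\mu_a>\nu_j-\epsilon$, so $\Delta_a+\epsilon\le2d_j\le2\sqrt\kappa\,g_j$. A surviving member therefore has $m_a-\rho_a\ge m_a^*+g_j/4$. If the pool keeps half its mass, then $\|m-\rho\|_{x_0,E}\ge1/\sqrt2$. Otherwise $q\ge1$, and one survivor receives $\kappa/\epsilon^2\ge g_j^{-2}$ tests, so this quantity is at least $1/4$. ∎

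**Lemma 4.** *If $B\ge T^*$, then with probability at least $0.94$ the stage reaches step 5 and $(S,\theta,1024(x+y))$ is a certificate.*

*Proof.* By Lemma 2 and $\ln(2M)\le2\kappa$, with probability at least $0.98$ steps 1 and 2 give
$$|\tilde\mu_a-\mu_a|\le r_a\le\rho_a/2\qquad(a\notin F).$$
Condition on such an outcome. The inequality $r_a\le\rho_a/2$ also holds in $F$.

Put $e_a=(|\tilde\mu_a-\mu_a|-r_a)_+$, which vanishes outside $F$, and $\mathcal E(x)=\sum_an_a(x)e_a^2$. For any team and thresholds,
$$m-\rho\le\tilde m-r+e,\qquad\tilde m-r\le m+e.$$
Call the estimates *safe* if $|\tilde\mu_a-\mu_a|\le\sqrt\kappa\,r_a$ for all $a$. Safe estimates satisfy
$$m-\sqrt\kappa\rho\le\tilde m-\sqrt\kappa r\le m.$$
Subadditivity gives two consequences for safe estimates. If $\mathcal E(x_0)\le1/256$, the tuple from Lemma 3 is a proposal. If a proposal has $\mathcal E(x)\le1/1024$, then $\|m\|_{x+y,E}\ge1/32$ for every block, so it yields the stated certificate. It remains to control three events.

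For $a\in F$, let $\bar\mu_a(n)$ be the average of its first $n$ observations from step 3 onward. Write $r_0=1/(40\sqrt B)$ and $\bar e_a(n)=\sup_{n'\ge n}(|\bar\mu_a(n')-\mu_a|-r_0)_+$. Ville's inequality for Hoeffding's exponential supermartingale gives
$$\Pr\Big(\sup_{n'\ge n}|\bar\mu_a(n')-\mu_a|>u\Big)\le2e^{-2nu^2}.$$
Integrating this tail yields
$$\mathbb E\,\bar e_a(n)^2\le e^{-2nr_0^2}/n.\tag{8}$$

*Safety.* Every action of $F$ starts step 4 with at least $CB$ observations. The probability that the estimates are ever unsafe is at most $200M^2e^{-C\kappa/800}$. Since $\kappa\ge\sqrt M$, this is below $0.01$ for large $C$.

*Existence of proposals.* By the greedy choice in step 3, no test observes more than $s$ actions with $s_a=s$. Hence $\sum_{a:s_a=s}n_a(x_0)\le5Bs$. These actions start with at least $sCB$ observations. By (8), the maximum of $\mathcal E(x_0)$ over all rounds has expectation at most
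$$\frac5C\sum_{s\ge1}e^{-sC/800}.$$
For large $C$, that maximum exceeds $1/256$ with probability below $0.01$.

*Quality of the selected proposal.* Let $x^t$ be the allocation executed in round $t$, taken to be zero once the search has given up. Let $e_{a,t}$ be the value of $e_a$ at the start of that round, and $J_{a,t}$ the number of observations of $a$ during it. Then $J_{a,t}\le5B$, and its conditional mean is at least $n_a(x^t)$.

If the $n$th observation of $a$ arrives in round $t$, then $e_{a,t}\le\bar e_a(n-5B)$, and $n-5B\ge CB/2$. Thus
$$\mathbb E\sum_tn_a(x^t)e_{a,t}^2\le\mathbb E\sum_tJ_{a,t}e_{a,t}^2\le\sum_{n\ge CB/2}\frac{e^{-2nr_0^2}}n\le\frac2{CBr_0^2}=\frac{3200}C.$$
There are at most $100M^2$ actions in $F$, and there are $M^2$ rounds. In a uniformly random round, $\mathcal E(x^t)$ therefore has expectation $O(1/C)$. For large $C$, it exceeds $1/1024$ with probability below $0.01$. A union bound completes the proof. ∎

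**Lemma 5.** *Step 5 outputs a team that is not $\epsilon$-optimal with probability at most $\delta_k$. If $(S,\theta,1024(x+y))$ is a certificate, it outputs $S$ with probability at least $0.98$.*

*Proof.* Condition on the tests drawn in this step. The variables $\sqrt{Y_a}(\hat\mu_a-\mu_a)$ are independent and sub-Gaussian with variance proxy $1/4$. Therefore $\mathbb E\exp(Y_a(\hat\mu_a-\mu_a)^2)\le\sqrt2$. By Markov's inequality and a union bound, with probability at least $1-\delta_k$ every block satisfies
$$\sum_{a\in E}Y_a(\hat\mu_a-\mu_a)^2\le M+L_k.\tag{9}$$
Under (9), acceptance forces a positive true margin in every block. This proves the first claim.

For a certificate, $W_E=\sum_{a\in E}Y_a(m_a)_+^2$ is a sum of independent terms in $[0,4|E|]$, and its mean is at least $\Lambda$. The Chernoff bound shows that all blocks have $W_E>\Lambda/2$, except with probability
$$MNe^{-\Lambda/32}+Me^{-\Lambda/(32M)}\le0.01.$$
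Since $\Lambda/2\ge4(M+L_k)$, inequality (9) and the triangle inequality then imply acceptance. ∎

**Theorem 2.** *For all graphs $G_w,G_o$, CertifySelect is $(\epsilon,\delta)$-PAC, and on every instance*
$$\mathbb E\tau=O\Big(T^*\big(L+M^2+\sqrt{ML\ln N}\big)\Big).$$

*Proof.* By Lemma 5, the total error probability is at most $\sum_k\delta_k\le\delta$. By Lemmas 4 and 5, each stage with $B\ge T^*$ stops with probability at least $0.9$.

Since $\ln(2M)\le2\kappa$, steps 1 and 2 cost $O(B(M^2+\kappa\ln N))$. Steps 3 and 4 cost $O(BM^2)$. Step 5 costs $O(B(M/\kappa)(L_k+M\ln(2M)))$, which is $O(B(ML_k/\kappa+M^2))$. By the choice of $\kappa$, the stage costs
$$O\big(B(L_k+M^2+\sqrt{ML_k\ln N})\big).$$
The first stage with $B\ge T^*$ has $B\le8T^*$, so the doubling observation gives the bound. ∎

The bound is $O(T^*L)$ when $M$ is bounded or $L\ge M^2+M\ln N$. By (2), it then improves on $O(H\ln(H/\delta))$. In all regimes, one can alternate tests between CertifySelect and the two algorithms of Singla et al., running each at confidence $\delta/3$. This attains the smallest of the three bounds up to a constant.

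The gain can be arbitrarily large. With one task, a complete worker graph and constant gaps, $T^*=O(1)$, whereas $H\ge N$ and $\tilde\gamma/\epsilon^2\ge\epsilon^{-2}$. For a second example, let $M\ge2$ and let two identical workers beat all others by a constant on every task. Hiring both gives $T^*=O(MN)$ for every $\epsilon$, whereas both earlier bounds grow at least as $\epsilon^{-2}$.

### 5.3 Lower Bounds

All instances in this section are Bernoulli, and $Y_a$ now counts the observations of $a$ over the whole execution.

**Lemma 6.** *Let $\mu\in[1/4,3/4]^{\mathcal A}$ and $\mu'\in[1/8,7/8]^{\mathcal A}$. For an $(\epsilon,\delta)$-PAC algorithm, let $\mathcal H$ be an event determined at stopping, on which $\tau$ is bounded and the output is not $\epsilon$-optimal for $\mu'$. If $p=\Pr_\mu(\mathcal H)>0$, then*
$$10\sum_a\mathbb E_\mu[Y_a\mid\mathcal H](\mu_a-\mu'_a)^2\ge\ell-2\ln(1/p).$$

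*Proof.* Let $Z$ be the log-likelihood ratio of $\mu$ to $\mu'$. Since $\delta\ge p\,\mathbb E_\mu[e^{-Z}\mid\mathcal H]$, Jensen's inequality gives $\mathbb E_\mu[Z\mid\mathcal H]\ge\ell-\ln(1/p)$.

Under $\mu$, the likelihood ratio of one observation has mean
$$1+\frac{(\mu_a-\mu'_a)^2}{\mu'_a(1-\mu'_a)}\le e^{10(\mu_a-\mu'_a)^2}.$$
Thus $\exp(Z-10\sum_aY_a(\mu_a-\mu'_a)^2)$ is a nonnegative supermartingale, and its mean given $\mathcal H$ is at most $1/p$. Apply Jensen's inequality again and combine the two bounds. ∎

**Theorem 3.** *Let $\epsilon<1/8$. For all graphs, every $(\epsilon,\delta)$-PAC algorithm and every $\mu\in[1/4,3/4]^{\mathcal A}$,*
$$\mathbb E_\mu\tau\ge\frac{T^*}{40}\Big(\ell-2\ln\Big(2\binom NM\Big)\Big).$$
*In particular, $\mathrm{OPT}(\mu)\ge T^*\ell/80$ when $\ell\ge8M\ln N$.*

*Proof.* Denote the expression in parentheses by $\ell'$. We may assume $\ell'>0$ and $\mathbb E_\mu\tau<\infty$. For some team $S$, the event $\mathcal H=\{\tau\le2\mathbb E_\mu\tau,\ \text{output}=S\}$ has probability at least $1/(2\binom NM)$.

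Let $x$ be $20/\ell'$ times the vector of expected test counts given $\mathcal H$. Then $|x|\le40\,\mathbb E_\mu\tau/\ell'$. By Lemma 6, every $\mu'\in[1/8,7/8]^{\mathcal A}$ for which $S$ is not $\epsilon$-optimal satisfies
$$\sum_an_a(x)(\mu_a-\mu'_a)^2\ge2.\tag{10}$$

Put $\theta_j=\max_{i\notin S}(\mu_{ij}+n_{ij}(x)^{-1/2})$. Applying (10) with one rejected mean raised to $7/8$ shows that $\theta_j<7/8$. The singleton blocks satisfy the certificate condition by the definition of $\theta_j$.

Now raise the maximizing action of column $j$ to just above $\theta_j$, and replace each hired mean in that column by $\min\{\mu_{ij},\theta_j-\epsilon\}$. In the limit, (10) gives $1+\|m\|_{x,S\times\{j\}}^2\ge2$. So $(S,\theta,x)$ is a certificate, and $T^*\le|x|$. ∎

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $N>M\ge1$, $\epsilon=N^{-5}$, $\delta\le N^{-64}$, and*
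$$\Phi=\ell+M^2+\sqrt{M\ell\ln N}.$$
*There are graphs on which every $(\epsilon,\delta)$-PAC algorithm has an instance $\mu\in[1/4,3/4]^{\mathcal A}$ with*
$$\mathbb E_\mu\tau\ge c\,\Phi\,T^*\qquad\text{and}\qquad\mathbb E_\mu\tau\ge c\,(\Phi/\ell)\,\mathrm{OPT}(\mu).$$

Here $T^*\le4MN/\epsilon^2$, so $L=O(\ell)$ and the first inequality matches Theorem 2.

*Proof.* If $\ell\ge\max\{M^2,8M\ln N\}$, then $\Phi\le3\ell$, and Theorem 3 suffices. This covers all $M\le8$. Otherwise $M\ge9$ and $\Phi=O(M^2+\sqrt{M\ell\ln N})$.

The first construction below gives the term $M^2$. The second gives the term $\sqrt{M\ell\ln N}$ when $\ln N\ge M$ and $\ell<8M\ln N$. Outside that range, $\Phi=O(M^2)$. We use whichever construction gives more. All unspecified means equal $1/4$, and $\Pr_0$ refers to the base instance.

*First construction.* Both graphs are empty. There are $p=\lfloor M/2\rfloor$ generalists, with mean $1/2$ on all tasks. There are $q=M+1-p$ specialists, and specialist $j$ has mean $1/2$ on task $j$. For a generalist $i$ and $j\le q$, the instance $\mu^{ij}$ raises the mean of $(i,j)$ by $\Delta=1/(4N)$.

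Under $\mu^{ij}$, hire all generalists and all specialists except $j$. Use threshold $1/2+\Delta/2$ on task $j$ and $3/8$ elsewhere. Testing $(i,j)$ and specialist $j$ on task $j$ each $4/\Delta^2$ times, and every other action $64$ times, gives a certificate of cost $O(N^2)$.

Put $t=pqN^2\le N^4/4$. Every team omits one of the $M+1$ generalists and specialists. Raising one of that worker's means from $1/2$ to $1/2+2\epsilon$ makes the omission an error. Over $t$ tests, the likelihood ratio of this alternative to the base instance is at least $(1-4\epsilon)^t\ge1/2$. Hence $\Pr_0(\tau\le t)\le2(M+1)\delta\le1/8$.

Under the base instance, one of the $pq$ pairs $(i,j)$ receives at most $N^2$ of the first $t$ tests in expectation. The Kullback–Leibler divergence from the base instance to $\mu^{ij}$ over these tests is at most $4\Delta^2N^2=1/4$. By Pinsker's inequality, $\Pr_{\mu^{ij}}(\tau>t)\ge7/8-3/8=1/2$. The expected budget is thus $\Omega(M^2)$ times the cost of the certificate.

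*Second construction.* Put $K=\lceil\sqrt{M\ell/\ln N}\rceil\le3M$ and $g=\epsilon/\sqrt K$. The base instance has the following workers.

- One specialist has mean $1/2+\epsilon+g$ on task 1.
- For each $j\ge3$, one specialist has mean $1/2+2\epsilon$ on task $j$.
- One generalist has mean $1/2$ on tasks $3,\dots,M$.
- The other $N-M$ workers are *candidates*, with mean $1/2$ on tasks 1 and 2.

The graph $G_o$ is empty. In $G_w$, the candidates form $K$ disjoint cliques of size at least $\sqrt N$, and the other workers are isolated. This is possible because $\sqrt N\ge e^{M/2}\ge7M$. For a candidate $u$, the instance $\mu^u$ raises its mean on task 1 to $1/2+3g$.

Under $\mu^u$, hire $u$, the generalist and the specialists for $j\ge3$. Set $\theta_1=1/2+\epsilon+2g$, $\theta_2=1/2+\epsilon/2$, and all other thresholds to $3/8$. On task 1, test $u$ and the first specialist $g^{-2}$ times each. On tasks 1 and 2, test each clique $4/\epsilon^2$ times. Also test every action $64$ times. This is a certificate of cost $O(K/\epsilon^2)$.

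Put $t=M\ell/(1200\epsilon^2)$. In the base instance, an $\epsilon$-optimal team needs all $M-1$ specialists and a candidate, so it omits the generalist. Let $\mathcal H$ be the event that $\tau\le t$ and the generalist is omitted.

Suppose $\Pr_0(\mathcal H)\ge1/8$. For each $j\ge3$, apply Lemma 6 with the generalist's mean on task $j$ raised to $1/2+4\epsilon$. Given $\mathcal H$, that action is tested at least $\ell/(320\epsilon^2)$ times in expectation. Summing over $j$ contradicts $\tau\le t$. Hence $\Pr_0(\tau\le t)\le1/8+\delta$.

Under the base instance, some clique $Q$ receives on task 1 at most $t/K$ of the first $t$ tests in expectation. Put $n=\lfloor8t/K\rfloor$. Let $\mathcal H'$ be the event that $\tau>t$ and at most $n$ of the first $t$ tests lie in $Q\times\{1\}$. Markov's inequality gives $\Pr_0(\mathcal H')\ge0.7$.

The event $\mathcal H'$ depends on the actions of $Q\times\{1\}$ only through their first $n$ observations. For those observations, the $\chi^2$-divergence of the uniform mixture of $\mu^u$, $u\in Q$, from the base instance is
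$$\frac{(1+36g^2)^n-1}{|Q|}\le N^{-1/4},$$
because $36g^2n\le288\epsilon^2t/K^2\le\frac14\ln N$. The total variation distance is at most $\frac12N^{-1/8}<0.2$. So some $u$ has $\Pr_{\mu^u}(\tau>t)\ge1/2$. The ratio of the expected budget to the certificate's cost is $\Omega(M\ell/K)=\Omega(\sqrt{M\ell\ln N})$.

*Comparison with $\mathrm{OPT}$.* In both constructions, each block of the exhibited certificate $(S,\theta,x)$ contains one action with $m_a\ge n_a(x)^{-1/2}$. Consider the following algorithm, tailored to $\mu$. It calls $\mathrm{Measure}(9x,\delta/2)$ and outputs $S$ if each of these actions has $\hat m_a>m_a/2$. Otherwise it runs CertifySelect at confidence $\delta/2$.

On any instance, with probability at least $1-\delta/2$, the errors on these actions are at most $m_a/3$. Acceptance then implies positive true margins, so the algorithm is $(\epsilon,\delta)$-PAC. On $\mu$, it accepts with probability at least $1-\delta/2$. Therefore
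$$\mathrm{OPT}(\mu)=O(|x|\ell+\delta|x|\Phi)=O(|x|\ell).$$
Together with $T^*\le|x|$, this proves both inequalities. ∎

These results locate the threshold for instance optimality. Suppose $\epsilon<1/8$ and $\ell\ge M^2+8M\ln N+\ln\ln(e+T^*)$. By Theorems 2 and 3, CertifySelect is within a universal constant of $\mathrm{OPT}(\mu)$ on every Bernoulli instance with means in $[1/4,3/4]$. Conversely, suppose $64\ln N\le\ell\le(M^2+M\ln N)/\omega$ for some $\omega\ge1$. By Theorem 4, every algorithm loses a factor $\Omega(\sqrt\omega)$ on some such instance.

## 6 Conclusions and Future Work

The budget for hiring a team is governed by the cheapest certificate, which accounts for side observations, gaps and spare room together. We determined, up to constants and an iterated logarithm, the worst-case factor that must be paid to find and verify that certificate.

Several limitations remain. The constants are large, and we have not evaluated the algorithms empirically. We have no polynomial-time implementation of the proposal step in CertifySelect. When $\ell<8M\ln N$, Theorem 4 shows that our bound is optimal among bounds of the form $T^*f(M,N,\delta)$, but we do not determine $\mathrm{OPT}(\mu)$ for each instance. It would also be useful to find the optimal overhead for a given pair of graphs, and to extend the analysis to teams with workload constraints.
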